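# When the Trifocal Nullspace Grows: Degenerate Scenes in General Position

Claude

*Autonomous unpublished manuscript*

## Abstract

The trifocal embeddings of a generic scene have a nullspace of dimension 1, and those of a plane have a nullspace of dimension 6. We ask what else can happen. Suppose that there are at least ten scene points, and that no four among the scene points and the three camera centers are coplanar. We determine exactly when the dimension exceeds 1: there are four families of scenes, built from twisted cubics and quartic curves. Under the same assumptions the dimension is never 6. The classification is false for nine points. Some scenes on the list defeat the linear algorithm although their projective reconstruction is unique. The proofs rest on a symmetry: the dimension does not change when the center of the reference camera is exchanged with a scene point.

## 1. Introduction

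Every point correspondence across three views gives linear equations on a $3\times3\times3$ tensor. The coefficient vectors of these equations are the trifocal embeddings, and the linear algorithm for the trifocal tensor computes their nullspace [2]. For a generic scene of seven or more points this nullspace has dimension $c=1$. Ding et al. [1] showed that for a plane it has dimension $c=6$ and encodes two homographies. They compute it by a robust subspace method that takes $c$ as an input, set to 1 for rigid scenes and 6 for planar ones. This raises two questions. Which other scenes have $c>1$? Can a non-planar scene imitate a plane by having $c=6$?

For two views the answers go back to Longuet-Higgins [3]. The dimension of the epipolar nullspace is one plus the number of independent quadrics through the scene and both centers. Thus an intersection of two quadrics through the centers gives the same dimension, 3, as a plane. Connelly et al. [4] describe rank drop for two views in terms of the image points.

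For three views, the literature concerns *critical* configurations, those with a second projective reconstruction. Planes, twisted cubics through a center, and quartic curves through the three centers were found by Hartley, Kahl and Åström [5, 6, 7]. Classifications were given by Hartley and Kahl [8] and by Bråtelund [9]. These results supply scenes with $c>1$, but cannot show that a list of such scenes is complete. The trifocal tensors have codimension 8, so a larger nullspace need not contain a second one. An early report of Shashua and Maybank [10] asks whether degenerate surfaces exist for three views. As we recall it, it argues for a bound of ten isolated points; we have not been able to consult it and do not use it.

In this paper we treat arbitrary tensors in the nullspace. We first show that the reference center behaves like one more scene point (§2). We then classify the scenes with $c>1$, for at least ten points with no four of the points and centers coplanar, and show that none has $c=6$ (§3). Besides the known critical curves, the list contains configurations in which one point leaves the curve, for example to the vertex of a quadric cone. Finally we give real examples showing that the list contains non-critical scenes and that ten cannot be replaced by nine (§4).

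## 2. Geometry: the reference center as a scene point

We work over $\mathbb C$, which does not change the rank of a real matrix.

### 2.1. An exchange symmetry

**Trifocal embeddings.** Let $P_1,P_2,P_3$ be cameras with distinct centers $o_1,o_2,o_3$. A scene $\Xi\subset\mathbb P^3$ is a set of points other than the centers. Its nullspace $\mathcal N(\Xi)$ consists of the linear maps $T:\mathbb C^3\to\mathbb C^{3\times3}$ with

$$[P_2\xi]_\times\,T(P_1\xi)\,[P_3\xi]_\times=0\qquad\text{for all }\xi\in\Xi .$$

It contains the trifocal tensor. We write $c(\Xi)=\dim\mathcal N(\Xi)$ and call the first view the reference view.

**Extended tensors.** An *extended tensor* is a linear map $T:\mathbb C^4\to\mathbb C^{3\times3}$. We say that it *fits* $\xi$ if

$$[P_2\xi]_\times\,T(\xi)\,[P_3\xi]_\times=0. \tag{1}$$

For $\xi\ne o_2,o_3$ this means that

$$T(\xi)=(P_2\xi)u^\top-v(P_3\xi)^\top \tag{2}$$

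for some $u,v\in\mathbb C^3$. We call $T$ *trivial* if (2) holds identically with fixed $u,v$. The trivial tensors form a 6-dimensional space and fit every point. Let $\mathcal E(\Omega)$ be the space of extended tensors that fit all points of $\Omega$. It does not involve the first camera.

**Proposition 1.** *Let $\Omega=\Xi\cup\{o_1\}$. Then $c(\Xi)=\dim\mathcal E(\Omega)-5$. Hence $c(\Xi)>1$ if and only if a nontrivial tensor fits $\Omega$, and $c$ is unchanged when $o_1$ is exchanged with a scene point.*

*Proof.* Evaluation at $o_1$ maps $\mathcal E(\Omega)$ to the 5-dimensional space of matrices $(P_2o_1)u^\top-v(P_3o_1)^\top$. The trivial tensors show that it is onto. Its kernel consists of the tensors that factor through $P_1$ and fit $\Xi$, which is $\mathcal N(\Xi)$. □

This recalls the duality between points and cameras of [11], but here no transformation is applied to the other points.

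### 2.2. Four equations

**Coordinates.** Let $T$ fit a point $r$ off the line $o_2o_3$. We may take any such $r$ as the *reference*: after subtracting a trivial tensor, $T(r)=0$. Choose coordinates $(x:y:z:w)$ in which the three *frame points* $o_2,o_3,r$ are the points at infinity of the $x$-, $y$- and $z$-axes. Choose image coordinates with $P_2\xi=(y,z,-w)^\top$ and $P_3\xi=(x,z,-w)^\top$. Setting $w=1$, write

$$T=\begin{pmatrix}A_1&A_3&d\\A_2&A_4&e\\a&b&g\end{pmatrix},$$

whose entries are affine functions of $x,y$. A bar denotes the linear part of such a function. Then $T$ fits the affine point $(x,y,z)$ exactly when the following four polynomials vanish there:

$$\begin{aligned}
F_1&=gxy+ay+dx+A_1, & F_2&=gxz+az+ex+A_2,\\
F_3&=gyz+by+dz+A_3, & F_4&=gz^2+(b+e)z+A_4 .
\end{aligned}\tag{3}$$

All four are zero polynomials exactly when $T$ is trivial. In that case $T$ is a multiple of the tensor $T_0$ with $b=1$, $e=-1$, $A_2=x$, $A_3=-y$ and all other entries zero. Exchanging views 2 and 3 exchanges $x$ and $y$. Note that $F_1$ involves only $x,y$, so it vanishes on the projection from $r$ of every affine point that $T$ fits.

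**Space curves.** We use the following standard facts; see [12, 13]. Tangent lines count as secants.

- Projecting an irreducible non-planar curve from a general point on it is birational and lowers the degree by one.
- An irreducible non-planar quartic is either the complete intersection of two quadrics (*first kind*), or is smooth, rational and contained in just one quadric, which is smooth (*second kind*).
- A point off a twisted cubic lies on exactly one secant. The projection from it is an irreducible cubic whose only singular point is the image of that secant. Two quadrics through a twisted cubic meet in it and a secant.
- Let $C$ be a twisted cubic or a quartic of the first kind. Its ideal is generated by quadrics, so a line meets it in length at most 2. Setting $w=0$ in this ideal gives the saturated ideal $J\subset\mathbb C[x,y,z]$ of the scheme $D=C\cap\{w=0\}$, of length $\deg C$. The ideal $J$ contains no linear form, and taking quadratic parts identifies the quadrics through $C$ with $J_2$.

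**Lemma 1.** *For linear forms $\lambda,\mu$ in $x,y,z$, consider the triple*

$$x\lambda,\qquad y\mu,\qquad z(\lambda+\mu). \tag{4}$$

*(a) The triples $(F_2,F_3,F_4)$ that occur with $F_1=0$ are exactly the triples of polynomials of degree at most 2 whose quadratic parts have the form (4).*

*(b) Let $T$ be nontrivial, have $F_1=0$, and fit a non-planar set of affine points. Then $(\lambda,\mu)\ne0$, and $F_2,F_3,F_4$ span a space of dimension at least 2. If this dimension is 2 and the forms (4) have no common factor, then*

$$(\lambda,\mu)=(k_2y+k_3z,\,-k_1x-k_3z) \tag{5}$$

*for some $k\neq0$. For every $k\neq 0$, the forms (4) given by (5) span*

$$W_k=\{p_1yz+p_2xz+p_3xy:\ k_1p_1+k_2p_2-k_3p_3=0\}.$$

*In particular they vanish at the frame points.*

*(c) If $T$ is nontrivial, has $F_1=0$, and fits a twisted cubic, then that cubic contains a frame point.*

*Proof.* (a) The terms of degree at least 2 in $F_1$ vanish exactly when $\bar g=0$, $\bar a=-sx$, $\bar d=-ty$ and $g=s+t$ for constants $s,t$. The quadratic parts are then (4), with $\lambda=\bar e+tz$ and $\mu=\bar b+sz$ arbitrary. The constant terms of $a,d,b$, together with $A_2,A_3,A_4$, produce any lower-order terms, and $A_1$ cancels the rest of $F_1$.

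(b) No nonzero affine function vanishes on the given set. So taking quadratic parts is injective on the span of the $F_i$, and $(\lambda,\mu)\ne0$. If one of $\lambda,\mu,\lambda+\mu$ is zero, the two remaining forms are independent and have a common factor.

Otherwise all three forms are nonzero. They are not all proportional, since a nonzero quadratic form is not divisible by $xyz$. A linear relation among them has at least two nonzero coefficients $k_i$, and reads

$$\lambda(k_1x+k_3z)=-\mu(k_2y+k_3z).$$

The two forms in parentheses are independent, which gives (5) after rescaling $k$. The assertion about $W_k$ follows by expanding.

(c) The forms (4) lie in $J$. At a point of $D$ that is not a frame point, two of $x,y,z$ are nonzero, so $\lambda$ and $\mu$ vanish locally on the scheme $D$. If $D$ contained no frame point, we would get $\lambda,\mu\in J$ and so $\lambda=\mu=0$. □

**Lemma 2.** *Let $T$ have $\bar g\ne0$ and fit a curve $C$ that is a twisted cubic or a quartic of the first kind. Then $\bar gz\in J$. A quartic $C$ contains both $o_2$ and $o_3$, and a cubic $C$ contains at least one of them. If $C$ is a cubic and $r,o_3\notin C$, then the line $ro_3$ is a secant.*

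*Proof.* The leading forms of (3) show that $J$ contains $\bar g\cdot(xy,xz,yz,z^2)$. Since $J$ is saturated, $\bar gz\in J$. So $(J:\bar g)$ contains $(z,xy)$, the ideal of $\{o_2,o_3\}$.

Let $\Lambda$ be the line $\bar g=w=0$, which passes through $r$. The ideal $(J:\bar g)$ defines a subscheme of $D\cap\{o_2,o_3\}$ of length $\deg C-\operatorname{length}(D\cap\Lambda)\ge\deg C-2$. This proves the claims about the centers.

In the last case that subscheme is $\{o_2\}$. So $\Lambda$ is a secant and contains every other point of $D$. The cubic $F_1$ is the equation of the projection of $C$ from $r$, and its leading form $\bar gxy$ vanishes at the image of $o_3$. Hence $ro_3$ contains a point of $D$. This point is neither $r$ nor $o_2$, so $ro_3=\Lambda$. □

**Lemma 3.** *An irreducible non-planar curve fitted by a nontrivial tensor has degree at most 4. Consequently a nontrivial tensor fits no irreducible surface other than a plane.*

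*Proof.* Take a general point of the curve as reference. If $F_1\neq0$, the projection has degree at most 3. If $F_1=0$, the curve lies on two independent quadrics by Lemma 1(b), and these are irreducible because it is non-planar. In both cases the degree is at most 4. A surface contains irreducible curves of arbitrarily large degree, and these are non-planar if it is not a plane. □

## 3. Classification: cubics, quartics and vertices

We call a configuration *in general position* if no four of the scene points and centers are coplanar. As before, $\Omega=\Xi\cup\{o_1\}$. Our main result reads:

**Proposition 2.** *Let $\Xi$ consist of $n\ge10$ points, with the configuration in general position. Then $c(\Xi)>1$ if and only if one of the following holds.*

1. *$\Omega$ lies on a twisted cubic.*
2. *All but one of the points of $\Omega$ lie on a twisted cubic through $o_2$ or $o_3$.*
3. *$\Omega\cup\{o_2,o_3\}$ lies on an irreducible quartic curve, or on the union of a twisted cubic and a line that meets it.*
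4. *All but one of the points of $\Omega$ lie on a quartic of the first kind through $o_2$ and $o_3$. The remaining point lies off the quartic and is the vertex of a quadric cone containing it.*

In cases 2 and 4 the exceptional point may be $o_1$ or a scene point. When it is $o_1$, case 2 is the classical ambiguity of a camera on a twisted cubic. The exchange symmetry then shows that a twisted cubic through $o_1$ and $o_2$, together with one arbitrary further scene point, is also degenerate.

The proof occupies §3.1–§3.3. Whenever a point of $\Omega$ is the reference, the other points of $\Omega$ are affine. Their projections to the $(x,y)$-plane are distinct, and no three are collinear.

### 3.1. Ten points force a curve

We will use one observation twice.

**(Q)** Suppose that ten or more points, no four coplanar, lie on two independent quadrics. Both quadrics are irreducible, so they meet in a curve of degree at most 4. A line holds at most two of the points and a conic at most three. So this curve is an irreducible quartic, or contains a twisted cubic through at least eight of the points. By Bézout's theorem, every quadric through the points contains that quartic or cubic.

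**Lemma 4.** *Under the assumptions of Proposition 2, a nontrivial tensor that fits $\Omega$ fits an irreducible non-planar curve.*

*Proof.* Take $o_1$ as reference. If $\bar g=0$, the $F_i$ have degree at most 2. They are not all proportional, by Lemma 3, and (Q) gives the curve.

Suppose $\bar g\ne0$. Then $F_1=0$ is a plane cubic through the $n$ projected points. It has a component $\Gamma$ that is either an irreducible cubic through at least ten of them or a smooth conic through at least eight. Put

$$\alpha_1=gx+a,\quad\alpha_0=ex+A_2,\quad\beta_1=gy+d,\quad\beta_0=by+A_3,$$

so that $F_2=\alpha_1z+\alpha_0$ and $F_3=\beta_1z+\beta_0$. One row operation and one column operation give

$$\det(T+sT_0)=\det\begin{pmatrix}F_1&\beta_0&\beta_1\\\alpha_0&A_4&e-s\\\alpha_1&b+s&g\end{pmatrix}.$$

For each $s$ this has degree at most 3 in $x,y$. By (2) it vanishes at the projected points, so by Bézout's theorem it vanishes on $\Gamma$. The coefficients of $s^1$ and $s^0$ give, on $\Gamma$,

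$$\alpha_0\beta_1=\alpha_1\beta_0,\qquad \beta_1(b\alpha_0-A_4\alpha_1)=\beta_0(g\alpha_0-e\alpha_1). \tag{6}$$

The leading forms $\bar gx$ and $\bar gy$ of $\alpha_1$ and $\beta_1$ are independent, so these two conics do not both contain $\Gamma$. By symmetry assume that $\alpha_1$ does not. Let $C$ be the curve $z=-\alpha_0/\alpha_1$ over $\Gamma$. Since $\alpha_1$ has at most $2\deg\Gamma$ zeros on $\Gamma$, the curve $C$ contains at least four scene points and is non-planar.

On $C$ we have $F_1=F_2=0$, and (6) becomes $F_3=0$ and $\beta_1F_4=0$. This finishes the proof unless $\beta_1$ vanishes on $\Gamma$.

In that case $\Gamma$ is the conic $\beta_1=0$. Both $\beta_0=by+A_3$ and $F_1-x\beta_1=ay+A_1$ vanish on $\Gamma$, so they are constant multiples of $\beta_1$. Hence $\bar a,\bar b$ are multiples of $\bar g$, and $F_1=(x+k)\beta_1$ for a constant $k$. The plane $x=-k$ contains $o_1$ and $o_3$, so it holds at most one scene point. Thus at least nine projected points lie on $\Gamma$.

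These points are zeros of $R=\alpha_1^2F_4(x,y,-\alpha_0/\alpha_1)$, which homogenizes to the quintic form

$$R=w\alpha_0(gA_2-ae)-b\alpha_0\alpha_1+A_4\alpha_1^2 .$$

The forms $g,a,b,\alpha_1,\beta_1$ lie in the ideal $(\bar g,w)$, so $R\in(\bar g,w)^2$. Therefore $R$ also vanishes doubly at a point at infinity of $\Gamma$. Since $9+2>10$, it vanishes on $\Gamma$, and $F_4=0$ on $C$. □

### 3.2. Necessity

Let a nontrivial $T$ fit $\Omega$. By Lemmas 3 and 4 it fits an irreducible non-planar curve $C$ of degree 3 or 4. Call the points of $\Omega\setminus C$ *strays*.

**Quartics of the second kind.** The curve lies on only one quadric, so $F_1\ne0$ for every reference, by Lemma 1(b). It lies on no quadric cone, so its projection from any point off $C$ is birational onto a quartic. As $\deg F_1\le3$, there are no strays.

For a general reference $r\in C$, the polynomial $F_1$ is the equation of the projected cubic. Its leading form $\bar gxy$ vanishes at the image of $o_2$, so the line $ro_2$ is a secant. If $o_2\notin C$, this contradicts the birationality of the projection from $o_2$. So $o_2\in C$, and likewise $o_3\in C$. This is case 3.

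**Quartics of the first kind.** Take a general reference on $C$. If $F_1=0$, then $F_2,F_3,F_4$ span the pencil of quadrics through $C$. Their quadratic parts have no common factor, because $C$ contains no line. Lemma 1(b) then puts all frame points on $C$. If $F_1\ne0$, it has degree 3 and Lemma 2 applies. Either way $o_2,o_3\in C$. If there is no stray, we are in case 3.

Otherwise take a stray $r$ as reference. The argument just given shows that $F_1\neq0$, as $r\notin C$. The projection of $C$ from $r$ thus has degree at most 3, so it is a conic, and $r$ is the vertex of a quadric cone through $C$.

This cone contains $o_2$ and $o_3$. So $J_2$ is spanned by $xy$ and a form with a nonzero $z^2$ term, and it contains no nonzero form $\bar gz$. By Lemma 2, $\bar g=0$. The $F_i$ are therefore quadrics through $C$, and by Lemma 3 they are not all proportional. Their common affine zeros lie on $C$, so there is no second stray. This is case 4.

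**Twisted cubics.** With no stray we are in case 1. With a stray as reference, $F_1$ is either zero or the equation of the projected cubic. By Lemma 1(c) or Lemma 2, $C$ contains $o_2$ or $o_3$; say $o_2\in C$. With exactly one stray we are in case 2. Assume from now on that there are at least two.

Suppose that $F_1=0$ for some stray as reference. Then $F_2,F_3,F_4$ vanish on $C$ and at another stray, so they span a pencil. Its base locus is $C\cup L$ for a secant $L$. The line $L$ contains an affine stray, so the quadratic parts have no common factor. By Lemma 1(b), $C\cup L$ contains the frame points as well. This is case 3.

It remains to treat the situation where, for every stray as reference, $F_1$ is the equation of the projected cubic. Then the line joining any two strays meets $C$. If $o_3\notin C$, Lemma 2 puts every stray on the unique secant through $o_3$, against general position. So $o_2,o_3\in C$. With exactly two strays we are in case 3.

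We finally rule out three strays $r,r',r''$. Take $r$ as reference. Let $p',p''$ be the projections of $r',r''$, and let $N$ be the singular point of the projected cubic $\Gamma$. Put $\alpha_2=dx+A_1=F_1-y\alpha_1$. On $C$,

$$(\alpha_2:\alpha_0:\alpha_1)=(y:z:-1).$$

Since $o_2\in C$, the right side maps $C$ isomorphically onto a smooth conic. So the three conics $\alpha_i$ are independent and define the inverse of the normalization of $\Gamma$. This map is not regular at $N$, so they all vanish at $N$.

The line over $p'$ contains two affine points fitted by $T$, namely $r'$ and a point of $C$. So $F_2$ vanishes on that line, and all $\alpha_i$ vanish at $p'$. The same holds at $p''$. They also vanish at the image $(0:1:0)$ of $o_3$. These three points are not collinear, so three independent conics through them have no fourth common zero. Hence $N$ is $p'$, $p''$ or the image of $o_3$.

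Exchanging views 2 and 3 shows that $N$ is $p'$, $p''$ or the image of $o_2$. So $N\in\{p',p''\}$: the secant through $r$ contains $r'$ or $r''$. The same holds for each of the three strays. Secants through a point off $C$ are unique, so the three strays are collinear, a contradiction.

### 3.3. Sufficiency

By Proposition 1 it suffices to find a nontrivial tensor that fits $\Omega$.

**Cases 1 and 2.** Take as reference $o_1$ in case 1 and the exceptional point in case 2. The twisted cubic then contains a frame point, with ideal $\mathfrak p\subset\mathbb C[x,y,z]$. The scheme defined by $(J:\mathfrak p)$ has length at most 2, so $\nu\mathfrak p\subset J$ for a nonzero linear form $\nu$.

Take $(\lambda,\mu)=(\nu,-\nu)$, $(0,\nu)$ or $(\nu,0)$ according as the frame point is $r$, $o_2$ or $o_3$. The forms (4) then lie in $J_2$. They lift to quadrics through the curve, and Lemma 1(a) gives the tensor.

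**Case 3, first kind.** With reference $o_1$, the space $J_2$ is a pencil of conics through the frame points. So it equals some $W_k$. Apply Lemma 1(a) to the pair (5).

**Case 3, second kind.** Parametrize the curve by a vector $\gamma$ of four binary quartics. They span the kernel of a linear functional $\varphi$ on binary quartics. Since the curve contains $o_2$ and $o_3$, we have $P_2\gamma=\ell_2p$ and $P_3\gamma=\ell_3q$, with $\ell_2,\ell_3$ linear forms and $p,q$ vectors of cubics.

Pick a linear form $\ell$ proportional to neither $\ell_2$ nor $\ell_3$. Pick $(u,v)\ne0$ with $\varphi(\ell p)u^\top=v\varphi(\ell q)^\top$. One can take $(u,v)=(\varphi(\ell q),\varphi(\ell p))$, or any pair if this one is zero. The entries of $\ell(pu^\top-vq^\top)$ then lie in $\ker\varphi$. So this matrix equals $T(\gamma)$ for an extended tensor $T$, which fits the curve.

If $T$ were trivial, with vectors $u_0,v_0$, then

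$$p(\ell u-\ell_2u_0)^\top=(\ell v-\ell_3v_0)q^\top .$$

The second image of the curve is not contained in a line, so $p$ is not proportional to a vector of linear forms. Both sides must therefore vanish. This forces $u=v=0$, a contradiction.

**Case 3, reducible.** Parametrize the twisted cubic by $\gamma(\tau)$, so that the line is spanned by $\gamma(0)$ and a point $p$, and none of the given points has $\tau=\infty$. Consider the curves $\tau\gamma(\tau)+\varepsilon p$ as $\varepsilon\to0$. The parameters $\tau\ne0$, $\varepsilon\sigma$ and $\sqrt\varepsilon$ give points tending to $\gamma(\tau)$, $\sigma\gamma(0)+p$ and $\gamma(0)$ respectively.

So the configuration is a limit of configurations in general position on irreducible curves of degree 3 or 4. These have $c>1$ by the previous cases, and a nullity cannot decrease in the limit.

**Case 4.** Take the vertex as reference. The quartic is cut out by

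$$Q=xy+B,\qquad Q'=z^2+(kx+k'y+k'')z+B',$$

with $B,B'$ affine in $x,y$. Set $g=1$, $a=-x$, $d=-y$, $b=kx$ and $e=k'y+k''$. Choose the $A_i$ so that $(F_1,F_2,F_3,F_4)=(-Q,k'Q,kQ,Q')$. This completes the proof of Proposition 2. □

### 3.4. The missing value 6

**Proposition 3.** *Keep the assumptions of Proposition 2. If $\Omega$ lies on a twisted cubic containing exactly $j$ of the points $o_2,o_3$, then $c(\Xi)=3+2j$. Otherwise $c(\Xi)\le5$. In particular $c(\Xi)\ne6$.*

*Proof.* Suppose that $\Omega$ lies on a twisted cubic $C\cong\mathbb P^1$. The equations (1) are cubic and $|\Omega|>9$, so $\mathcal E(\Omega)=\mathcal E(C)$.

Cameras 2 and 3 define line subbundles $\mathcal L_i\cong\mathcal O(-d_i)$ of $\mathcal O^3$, where $d_i=2$ if $o_i\in C$ and $d_i=3$ otherwise. By (2), $\mathcal E(C)=H^0(\mathcal K(3))$ for the subbundle $\mathcal K=\mathcal L_2\otimes\mathcal O^3+\mathcal O^3\otimes\mathcal L_3$. There is an exact sequence

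$$0\to\mathcal L_2\otimes\mathcal L_3\to\mathcal L_2^{\oplus3}\oplus\mathcal L_3^{\oplus3}\to\mathcal K\to0 .$$

After twisting by 3 the middle term has no $H^1$, so neither has $\mathcal K(3)$. Euler characteristics give $\dim\mathcal E(C)=20-2(d_2+d_3)=8+2j$. Proposition 1 gives the first claim.

Otherwise choose the reference in $\Omega$ so that the remaining points do not lie on a twisted cubic. This is possible because two twisted cubics sharing nine points coincide. The linear map $T\mapsto F_1$ takes the nullspace into the cubics through seven points with no three collinear. That space has dimension 3.

Consider a nontrivial $T$ in the kernel. By Lemma 1(b) and (Q), the quadrics through the remaining points form a pencil, spanned by $F_2,F_3,F_4$. Its base locus is an irreducible quartic, or a twisted cubic together with a line through an affine point. So the quadratic parts have no common factor. By Lemma 1(b) the pencil determines $k$, and hence $(\lambda,\mu)$, up to scale. Moreover $(\lambda,\mu)$ determines $T$ modulo $T_0$. The kernel therefore has dimension at most 2, and $c\le5$. □

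**Corollary 1.** *Let $\Xi$ be Zariski dense in an irreducible non-planar variety. If this is a surface, then $c(\Xi)=1$ for any three distinct centers. If it is a curve and the centers are not collinear, then $c(\Xi)\neq6$.*

*Proof.* The first claim follows from Lemma 3 and Proposition 1. For the second, choose points of $\Xi$ one at a time, each avoiding the finitely many planes spanned by earlier points and centers. A tensor that does not fit the curve fits only finitely many of its points. So we reach a subset of at least ten points in general position with the same nullspace, and Proposition 3 applies. □

## 4. Examples

In both examples the cameras are the orthographic projections along the three axes, as in §2.2.

### 4.1. A degenerate scene that is not critical

Let $C$ be the quartic of the first kind

$$xy=1,\qquad z^2=x+y .$$

It contains $o_2$ and $o_3$ but not $o_1$, which is the vertex of the cone $xy=1$. It has infinitely many real points, so we can choose arbitrarily many of them in general position.

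**Proposition 4.** *Let $\Xi\subset C$ consist of at least ten points, with the configuration in general position. Then $c(\Xi)>1$, but the images determine the cameras up to a projective transformation.*

*Proof.* The first claim is case 4 of Proposition 2. Explicitly, the tensor

$$T=\begin{pmatrix}1&0&-y\\0&-x-y&0\\-x&0&1\end{pmatrix}$$

has $(F_1,F_2,F_3,F_4)=(1-xy,\,0,\,0,\,z^2-x-y)$.

Now use view 2 as the reference view. If the nullspace had dimension greater than 1, Proposition 2 would give a twisted cubic through eight scene points, or an irreducible quartic through $o_1$ and nine scene points. By Bézout's theorem that curve would lie on both quadrics defining $C$, so it would equal $C$. This is impossible, since $C$ is a quartic missing $o_1$. So this nullspace is spanned by the trifocal tensor, which determines the cameras [2, Ch. 15]. □

### 4.2. Nine points are not enough

**Proposition 5.** *There is a real configuration of nine scene points in general position with $c>1$ for which none of the four cases of Proposition 2 holds.*

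*Proof.* **A curve on which three equations vanish.** Let $E$ be the smooth plane cubic $xy(x-y)=x+y$, on which $x-y=1/x+1/y$. Define on $E$ the functions

$$m=x-y-1,\qquad z=\frac{x+1/x}{m},\qquad \phi=(m-1)z^2+(y-3x)z ,$$

and let $C$ be the space curve traced by $(x,y,z)$. For constants $h_0,\dots,h_3$ put $h=h_0+h_1x+h_2y+h_3z$. Take

$$g=m-1,\quad a=x,\quad d=y,\quad b=y-2x,\quad e=h_3-x,$$

$$A_1=-x-y,\quad A_2=-1-h_3x,\quad A_3=1,\quad A_4=h_0+h_1x+h_2y .$$

Substitution in (3) shows that $F_1$ is the equation of $E$, so this tensor is nontrivial. It also shows that $F_2=F_3=0$ and $F_4=\phi+h$ on $C$. The tensor therefore fits the points of $C$ where $\phi+h=0$.

**Nine real zeros.** Consider six real points of $E$: its three points at infinity, the origin $O$, and the two simple zeros $P_\pm$ of $m$, given by $x=y+1$ and $y^2=y+1$. The function $z$ has simple poles at $O$, $P_\pm$ and $(1:1:0)$, and no others. So $C$ is non-planar, and a general $h$ has a simple pole at each of the six points.

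The function $\phi$ has double poles at $O$ and $P_\pm$. It has at most simple poles at infinity. To see this at $(1:1:0)$, write

$$\phi=z\big(1/x-(z+x)-(x-y)\big),\qquad z+x=\frac{1/x+1+x/y}{m},$$

and note that $m=-1$ there. So $\phi+h$ has nine zeros for general $h$.

Fix a real $h'$ with six simple poles. For large $R$, the function $h'-R$ has six simple real zeros, one near each pole. For small $\varepsilon\neq0$ these persist in $\varepsilon\phi+h'-R$, and one more real zero appears near each double pole of $\phi$. Thus a nonempty open set of real $h$ gives nine distinct real points. We take them as the scene.

**General position.** The curve $(x,y,z,\phi)$ lies in no hyperplane of $\mathbb C^4$. By the general position theorem [13, Ch. III], any four points of a general hyperplane section of it are affinely independent. The hyperplane $\phi+h=0$ projects isomorphically to $\mathbb C^3$, so no four scene points are coplanar for general $h$.

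For $k\le3$, the $k$-tuples of points of $C$ that are coplanar with $4-k$ given centers form a family of dimension at most $k-1$. An affinely independent $k$-tuple imposes $k$ conditions on $h$. So a general $h$ avoids all of these, and we can choose such an $h$ in our real open set.

**None of the four cases holds.** The first images of the nine points and of $o_2,o_3$ are eleven distinct points of $E$. In each of the four cases there is a twisted cubic or irreducible quartic $C'$ whose first image is either a conic through at least seven of these points or a cubic through at least ten. By Bézout's theorem that image is $E$.

Since $E$ is not rational, $C'$ is a quartic through all three centers and at least eight scene points, and it projects birationally onto $E$. The planes $z=\text{const}$ contain $o_2$ and $o_3$. So the $z$-coordinate of $C'$ is a function $z'$ of degree at most 2 on $E$. The function $z$ has degree 4, so $z-z'$ is nonzero and has at most six zeros. But it vanishes at eight scene points, a contradiction. □

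## 5. Discussion

The value $c=6$ used in [1] is a stronger sign of planarity than the value 3 for two views. It does not occur for ten or more points in general position. For non-collinear centers it also does not occur for any irreducible non-planar curve or surface. The values 3, 5 and 7 do occur. On a twisted cubic through all three centers the nullspace is even larger than that of a plane.

Failure of the linear algorithm is also a strictly wider phenomenon than criticality, and it can depend on the reference view. Changing the reference view repairs the example of §4.1. It does not repair case 4 when the vertex is a scene point, since that configuration is symmetric in the three centers.

All our results concern exact correspondences. Finite scenes with four coplanar points among the scene points and centers, and scenes of at most nine points, are not classified here. Proposition 5 shows that the latter include further families.
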